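# Uniformly Bounded Eigenfunctions for Convolution Kernels with a Spectral Density

Claude

*Autonomous unpublished manuscript*

Uniform boundedness of the Mercer eigenfunctions is a common hypothesis in Learning Theory. We determine how much regularity it allows for a convolution type kernel on $[0,1]^n$, with Lebesgue measure, whose spectral measure $\mu$ has a nonzero absolutely continuous part. The hypothesis forces $\mu\{|\xi|>r\}\ge \exp(-C\sqrt r\ln r)$ for large $r$. Our main result is an example, with a smooth, positive, integrable spectral density, which has uniformly bounded eigenfunctions and attains this bound up to the value of $C$. Hence the Gevrey class of order $s$ contains such a kernel if and only if $s\ge2$. Among such kernels, the smallest possible order of the logarithm of the covering number of the unit ball is $(\ln\frac1\eta)^{2n+1}/(\ln\ln\frac1\eta)^{2n}$.

*Key Words:* Mercer kernel; eigenfunction; covering number; spectral density; Gevrey class.

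## 1. INTRODUCTION

Many estimates in Learning Theory pass from the eigenvalues of a kernel to bounds in the uniform norm. This passage is immediate when the eigenfunctions are uniformly bounded, and it has been used in this way for covering numbers [12] and for information gain [10]. The resulting bounds improve as the kernel becomes smoother. We ask how smooth the kernel can be before the hypothesis must fail.

Let $X=[0,1]^n$, always with Lebesgue measure. A finite, positive, symmetric measure $\mu$ on $\mathbb R^n$ defines a **convolution type kernel**

$$K(x,t)=k(x-t),\qquad k(x)=k_\mu(x):=\int e^{i\xi\cdot x}\,d\mu(\xi).$$

We call $\mu$ the *spectral measure*. We call $K$ **nonsingular** if the absolutely continuous part of $\mu$ is not zero. Such a kernel is strictly positive definite, and the operator $L_Kf(x)=\int_XK(x,t)f(t)\,dt$ is injective on $L^2(X)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. We say that $K$ has **bounded eigenfunctions** if some corresponding orthonormal eigenbasis $\{\phi_j\}$ satisfies

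$$C_K:=\sup_j\|\phi_j\|_\infty<\infty. \tag{1.1}$$

Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta$ in $C(X)$ that cover the unit ball of the reproducing kernel Hilbert space of $K$.

Following an observation of Smale, Zhou [13] constructed a $C^\infty$ Mercer kernel that violates (1.1). He pointed out that the kernels treated in [12] are periodic, and he expected (1.1) to hold for the Gaussian on an interval. Without using (1.1), he proved that

$$\ln\mathcal N(\eta)=O\big((\ln\tfrac1\eta)^{n+1}\big) \tag{1.2}$$

when the spectral density decays exponentially at a sufficiently large rate. Kühn [6] later found the exact order for the Gaussian.

Obstructions to (1.1) have since been studied on spheres [7] and on the whole line [1]. For the Gaussian on a cube, Dommel and Pichler [4] proved $\|\phi_j\|_\infty=O(j^2)$. A recent discussion of the hypothesis is in [5]. The standard positive examples are periodic kernels, whose spectral measures are discrete, and kernels of finite smoothness such as $e^{-|x-t|}$. We know of no earlier nonsingular $C^\infty$ convolution kernel for which (1.1) has been proved.

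In this paper we construct such a kernel and show that its regularity is the best possible.

THEOREM 1. (a) *Let $K$ be a nonsingular convolution type kernel on $[0,1]^n$ with bounded eigenfunctions. There is $C>0$ such that, for all large $r$ and $N$ and all small $\eta$,*

$$\mu\{|\xi|>r\}\ge e^{-C\sqrt r\ln r},\qquad \lambda_N\ge e^{-CN^{1/(2n)}\ln N},\qquad \ln\mathcal N(\eta)\ge\frac{(\ln\frac1\eta)^{2n+1}}{C(\ln\ln\frac1\eta)^{2n}}. \tag{1.3}$$

(b) *For every $n$ there is a convolution type kernel on $[0,1]^n$ with bounded eigenfunctions and with an everywhere positive, integrable, $C^\infty$ spectral density, for which all three inequalities in (1.3) hold in the reverse direction with another constant $C>0$.*

For $n=1$ the bound in (b) holds for all normalized eigenfunctions. For $n\ge2$ we use the product basis. Periodic kernels show that nonsingularity cannot be omitted in (a).

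By (a), a method that assumes (1.1) cannot give the rate (1.2) for any nonsingular kernel on the cube. By (b), such methods do apply to some nonsingular kernels with polylogarithmic entropy.

Say that $k$ belongs to the Gevrey class $G^s$, $s\ge1$, if $\|D^\alpha k\|_\infty\le C^{|\alpha|+1}(\alpha!)^s$ for some $C$ and all $\alpha$.

PROPOSITION 1. *The class $G^s$ contains a nonsingular kernel with bounded eigenfunctions on $[0,1]^n$ if and only if $s\ge2$. If $1\le s<2$, every orthonormal eigenbasis of a nonsingular kernel in $G^s$ satisfies, for some $c>0$ and all large $N$,*

$$\max_{j\le N}\|\phi_j\|_\infty\ge cN^{1/s-1/2}(\ln N)^{-n}.$$

In particular, (1.1) fails for the Gaussian and for all kernels in [13, Theorem 3].

The lower bounds are short and are proved in Section 2. They use the concentration of polynomials at a corner, which also underlies the upper bound in [4]. Most of the work is in the example. In Section 3 we show that a suitable compression of a band-limited kernel has eigenfunctions close to piecewise Legendre polynomials. The $m$th of these polynomials has height $\sqrt{2m+1}$. In Section 4 we add on the order of $m$ frequencies of size comparable to $m^2$, with weights tuned to the $m$th eigenvalue. The large function is then shared among many eigenfunctions, each of which is bounded. In Section 5 we replace the added point masses by a density.

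Mixing one large function with many bounded ones is familiar from Olevskii's orthogonal systems [8]. The spreading of one level over a ladder of nearby levels is familiar from the Bixon–Jortner model [2]. Here the mixing cannot be prescribed, since only the spectral measure is at our disposal.

Regularity in Theorem 1 is measured by the tails of $\mu$. Our density has tall, narrow peaks, and we do not claim that it is bounded or square integrable. Part (a) applies under either extra condition, but we do not decide whether it remains sharp there.

## 2. LOWER BOUNDS FOR CONVOLUTION TYPE KERNELS

In this section constants may depend on $n$ and $\mu$. We first relate the eigenvalues to the spectral tail.

LEMMA 2.1. *If $r\ge1$ and $N\ge\lceil6nr\rceil^n$, then*

$$\sum_{j>N}\lambda_j\le\mu\{|\xi|>r\}+k(0)4^{-r}.$$

*Proof.* Let $P$ be the orthogonal projection onto the polynomials of degree less than $d=\lceil6nr\rceil$. Its rank is at most $N$, so the left side is at most

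$$\operatorname{tr}\big((\mathrm{Id}-P)L_K\big)=\int\|(\mathrm{Id}-P)e^{i\xi\cdot x}\|_2^2\,d\mu(\xi).$$

The norm never exceeds $1$. For $|\xi|\le r$, Taylor's formula bounds it by $(nr)^d/d!\le(e/6)^d\le2^{-r}$. ∎

We use Markov's inequality $\|q'\|_\infty\le D^2\|q\|_\infty$ for polynomials of degree at most $D$ on $[-1,1]$. We also use the Remez inequality of Brudnyi and Ganzburg [3]: if $V\subset\mathbb R^n$ is a convex body, $E\subset V$ has positive measure, and $q$ is a real polynomial of degree at most $D$, then

$$\sup_V|q|\le(4n|V|/|E|)^D\sup_E|q|. \tag{2.1}$$

THEOREM 2. *Let $K$ be nonsingular. For all sufficiently large integers $m$, every $N$ and every orthonormal eigenbasis,*

$$\max_{x\in X}\sum_{j\le N}|\phi_j(x)|^2\le\frac{m^{2n}}{16}\quad\Longrightarrow\quad\lambda_{N+1}\ge m^{-3nm}.$$

*Proof.* Let $\ell_j$ be the Legendre polynomials with $\ell_j(1)=1$, and set

$$q(x)=m^{-2}\sum_{j=0}^{m-1}(2j+1)\ell_j(1-2x),\qquad p(x)=q(x_1)\cdots q(x_n).$$

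Then $q(0)=1$, $|q|\le1$ on $[0,1]$, and $\|p\|_2=m^{-n}$. By Markov's inequality, $p\ge1/2$ on $[0,h]^n$, where $h=1/(4nm^2)$.

Let $v$ be $h^{-n}$ times the indicator of this small cube. Let $u$ be its projection onto the span of $\phi_1,\dots,\phi_N$. Since $\|v\|_1=1$, the hypothesis and Minkowski's inequality give $\|u\|_2\le m^n/4$. Thus $w=v-u$ satisfies $|\int wp|\ge1/4$ and $\|w\|_2\le h^{-n/2}$. Its Fourier transform $F(\xi)=\int_Xw(x)e^{-i\xi\cdot x}dx$ satisfies

$$\int|F|^2d\mu=\langle L_Kw,w\rangle\le\lambda_{N+1}h^{-n}. \tag{2.2}$$

For a polynomial of degree $O(m)$, the sum of the moduli of the coefficients is at most $C^m$ times its maximum on any fixed cube. Applying this to $p$, we find $\alpha$, with all entries less than $m$, such that $|\int wx^\alpha|\ge C^{-m}$. Hence the Taylor polynomial $F_0$ of $F$ of degree $2nm$ has a coefficient of modulus at least $C^{-m}m^{-nm}$.

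Fix a bounded set $E$ of positive measure on which $\mu$ dominates a positive multiple of Lebesgue measure, and a cube $V\supset E$. Apply (2.1) to the sublevel sets of the real or imaginary part of $F_0$. It gives $|F_0|\ge C^{-m}m^{-nm}$ on at least half of $E$. On $V$, Taylor's formula gives $|F-F_0|\le C^mm^{-2nm}$. Therefore $\int|F|^2d\mu\ge C^{-m}m^{-2nm}$ for large $m$, and the conclusion follows from (2.2). ∎

*Proof of Theorem 1*(a). Taking $m=\lceil(16C_K^2N)^{1/(2n)}\rceil$ in Theorem 2 gives the bound for $\lambda_N$. Lemma 2.1 then gives the bound for the tail of $\mu$.

The unit ball contains an $N$-dimensional $L^2$ ball of radius $\sqrt{\lambda_N}$. Comparing volumes, we get $\mathcal N(\eta)\ge(\sqrt{\lambda_N}/\eta)^N$. For $N=\lfloor c(\ln\frac1\eta/\ln\ln\frac1\eta)^{2n}\rfloor$ with $c$ small we have $\lambda_N\ge\eta$. The last bound in (1.3) follows. ∎

## 3. BAND-LIMITED KERNELS AND THEIR EIGENFUNCTIONS

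We now work in one variable, with complex valued functions. Give $I=[-2,2]$ and $J=[-1,1]$ their *normalized* Lebesgue measures. Write $e_\xi(x)=e^{i\xi x}$ and, on either interval, $\hat f(\xi)=\langle f,e_\xi\rangle$. The integral operator on $L^2(I)$ with kernel $k_\mu(x-t)$ is

$$L_\mu f=\int\hat f(\xi)e_\xi\,d\mu(\xi).$$

With $d(\mu,\mu'):=\max_{|x|\le4}|k_\mu(x)-k_{\mu'}(x)|$, we have $\|(L_\mu-L_{\mu'})f\|_\infty\le d(\mu,\mu')\|f\|_2$.

Define $S:L^2(I)\to L^2(J)$ by

$$Sf(y)=\tfrac12\big(f(y+1)+f(y-1)\big).$$

Its adjoint is the isometry that places a copy of a function on each half of $I$. Its kernel has the orthonormal basis $\{e_\omega\}_{\omega\in\Omega}$, where $\Omega=\pi(\mathbb Z+\frac12)$. Thus

$$f=S^*Sf+\sum_{\omega\in\Omega}\hat f(\omega)e_\omega,\qquad \widehat{S^*g}(\xi)=\hat g(\xi)\cos\xi. \tag{3.1}$$

From now on $\omega$ denotes an element of $\Omega$.

Let $P_j=\sqrt{2j+1}\,\ell_j$ and $\psi_j=S^*P_j$ for $j\ge0$. For $R\in\pi\mathbb N$ put $\kappa=2R/\pi$ and

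$$Y=\{u\in L^2(I):\hat u(\omega)=0\text{ for all }|\omega|>R\}.$$

Label the functions $e_\omega$ with $|\omega|<R$ as $\psi_{-\kappa},\dots,\psi_{-1}$. Then $\{\psi_j\}_{j\ge-\kappa}$ is an orthonormal basis of $Y$.

Let $\mathcal M_R$ be the set of symmetric positive measures on $[-R,R]$ that have mass at most $3$ and dominate $d\xi$ on $[-1,1]$. For $\nu\in\mathcal M_R$, let $T=P_YL_\nu|_Y$, where $P_Y$ is the orthogonal projection onto $Y$. List the eigenvalues of $T$ as

$$s_{-\kappa}\ge s_{1-\kappa}\ge\cdots\ge s_0\ge s_1\ge\cdots.$$

We write $s_m(\nu,R)$ when necessary. The symbol $C_R$ denotes constants depending only on $R$.

The next lemma is analogous to classical facts about prolate spheroidal functions and band-limited kernels [9, 11]. We need it for the compression $T$, and uniformly in $\nu$.

LEMMA 3.1. *For all $m$ larger than a number depending only on $R$, and all $\nu\in\mathcal M_R$,*

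$$C_R^{-m}m^{-2m}\le s_m\le C_R^mm^{-2m},\qquad s_{m+1}\le C_Rm^{-2}s_m. \tag{3.2}$$

*Moreover, $s_m$ has a normalized eigenfunction $\varphi_m$ with $\|\varphi_m-\psi_m\|_2\le C_R/m$.*

*Proof.* We construct a basis that is almost orthogonal both in $Y$ and for the quadratic form of $T$. Put

$$\Pi(\xi)=\prod_{|\omega|<R}(\xi-\omega),\qquad E(\xi)=\frac{\cos\xi}{\Pi(\xi)}.$$

The function $E$ is even, entire, and has no zero on $[-R,R]$. For $j\ge-\kappa$, let $Q_j$ be the monic orthogonal polynomial of degree $j+\kappa$ for $E^2d\nu$, and let $N_j$ be its norm. Its zeros are symmetric and lie in $[-R,R]$. The minimal property of $Q_j$, and comparison with the monic Legendre polynomials, give

$$N_{-\kappa}\le C_R,\qquad N_{j+1}\le RN_j,\qquad N_j\ge C_R^{-1}2^{-j}. \tag{3.3}$$

Let $\chi_j$ be the multiple of $(1-y^2)^j$ with mean $1$ on $J$. As a probability density it is even and has variance $1/(2j+3)$. This and Rodrigues' formula yield, for real $\xi$,

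$$|\hat\chi_j|\le1,\qquad|1-\hat\chi_j(\xi)|\le\frac{\xi^2}{4j+6},\qquad \hat P_j(\xi)=\gamma_j(-i\xi)^j\hat\chi_j(\xi),\quad\gamma_j=\frac{\sqrt{2j+1}}{(2j+1)!!}. \tag{3.4}$$

Choose an integer $j_0\ge\max(\kappa,16e^2R^2)$, depending only on $R$, so large that $j^*:=\max(j,j_0)$ satisfies $\sum_{j\ge-\kappa}(R^2/(4j^*))^2\le1/4$. Define $u_j$ by

$$\hat u_j=(-i)^j\gamma_{j^*}EQ_j\hat\chi_{j^*},\qquad j\ge-\kappa.$$

The right side is square integrable on $\mathbb R$, has exponential type at most $2$, and vanishes at every $\omega$ with $|\omega|>R$. By the Paley–Wiener theorem, $u_j\in Y$.

We first compare $u_j$ with $\psi_j$ for $j\ge j_0$. Division and partial fractions give

$$\frac{Q_j(\xi)}{\Pi(\xi)}=\sum_{0\le r\le j/2}a_r\xi^{j-2r}+\sum_{|\omega|<R}\frac{Q_j(\omega)}{\Pi'(\omega)(\xi-\omega)},\qquad a_0=1.$$

At infinity, $\xi^{-j}Q_j/\Pi$ is a product of at most $2j$ series, each majorized coefficientwise by $(1-R^2/\xi^2)^{-1}$. Hence $|a_r|\le(2jR^2)^r$. Also $|Q_j(\omega)|\le(2R)^{j+\kappa}$ for $|\omega|<R$. Let $D^{-1}$ denote integration from $-1$. By (3.1), (3.4) and Plancherel's theorem,

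$$u_j=S^*\sum_{0\le r\le j/2}(-1)^ra_rD^{-2r}P_j+v_j,\qquad\|v_j\|_2\le C_R^j\gamma_j.$$

For $l\ge1$ we have

$$D^{-1}P_l=\frac{P_{l+1}}{\sqrt{(2l+1)(2l+3)}}-\frac{P_{l-1}}{\sqrt{(2l-1)(2l+1)}}.$$

So $D^{-1}$ has norm at most $2/l$ on the span of $P_l,P_{l+1},\dots$. Consequently $\|D^{-2r}P_j\|_2\le4^r(j-2r)!/j!\le(2e/j)^{2r}$. The $r$th term in the sum for $u_j$ therefore has norm at most $(8e^2R^2/j)^r$, and it involves only those $P_l$ with $|l-j|\le2r$. Thus

$$\|u_j-\psi_j\|_2\le C_R/j,\qquad|\langle u_j,\psi_l\rangle|\le C_R/j^2\quad\text{if }|l-j|>2. \tag{3.5}$$

In particular, the operator $V$ on $Y$ defined by $V\psi_j=u_j$ is the identity plus a Hilbert–Schmidt operator.

Next put $\sigma_j=\gamma_{j^*}N_j$. In $L^2(E^2d\nu)$, the squared distances of the functions $\hat\chi_{j^*}Q_j/N_j$ from the orthonormal functions $Q_j/N_j$ sum to at most $1/4$. Hence, for $u=\sum x_ju_j$ with $x\in\ell^2$,

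$$\tfrac14\sum\sigma_j^2|x_j|^2\le\langle Tu,u\rangle\le\tfrac94\sum\sigma_j^2|x_j|^2. \tag{3.6}$$

So $V$ is injective, and it is invertible by the Fredholm alternative. Each $u_j$ depends continuously on finitely many moments of $\nu$. By (3.5), $V$ is therefore norm continuous on the weak-* compact set $\mathcal M_R$. It follows that $\|V\|,\|V^{-1}\|\le C_R$.

By (3.3), $\sigma_j\ge1/C_R$ for $j\le j_0$, while for $j\ge j_0$,

$$C_R^{-j}j^{-j}\le\sigma_j\le C_R^jj^{-j},\qquad \sigma_{j+1}\le R\sigma_j/(2j+1).$$

For large $m$, every $\sigma_j$ with $j<m$ is thus at least $\sigma_{m-1}$, and every $\sigma_j$ with $j>m$ is at most $\sigma_{m+1}$. The min-max principle and (3.6) give $C_R^{-1}\le s_m/\sigma_m^2\le C_R$. This proves (3.2).

Finally, write $\varphi_m=\sum x_ju_j$ and $h=\sum_{j>m}x_ju_j$. By (3.6), $\sum_{j<m}|x_j|^2\le4s_m/\sigma_{m-1}^2\le C_R/m^2$. Hence

$$\|\varphi_m-x_m\psi_m-h\|_2\le C_R/m. \tag{3.7}$$

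The Cauchy–Schwarz inequality for the form of $T$ gives

$$|\langle\varphi_m,h\rangle|\le s_m^{-1/2}\langle Th,h\rangle^{1/2}\le C_R\|h\|_2/m.$$

By (3.5) we also have $|\langle\psi_m,h\rangle|\le C_R\|h\|_2/m$. Pairing the vector in (3.7) with $h$, we obtain $\|h\|_2\le C_R/m$. So $\|\varphi_m-x_m\psi_m\|_2\le C_R/m$. Multiplying $\varphi_m$ by a constant of modulus one completes the proof. ∎

## 4. ESTIMATING THE PERTURBED EIGENFUNCTIONS

In this section $C$ denotes absolute constants. It is essential that they do not depend on $R$. The weights of the added frequencies will follow a tangent profile, because of the following estimate.

LEMMA 4.1. *Let $M\in\mathbb N$, let $p$ range over the points of $\mathbb Z+\frac12$ in $(-M,M)$, and put $\tau_p=\tan\frac{\pi p}{2M}$. For $\tau\in\mathbb R$, let $p_0$ be an index nearest to $\frac{2M}\pi\arctan\tau$. Then $|\tau_p|\le2M$, $|\tau-\tau_p|\ge|p-p_0|/(2M)$, and*

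$$\sup_{x\in\mathbb R}\Big|\sum_{p\ne p_0}\frac{e^{ipx}}{\tau-\tau_p}\Big|\le\frac{CM}{1+|\tau|}.$$

*Proof.* Write $\theta=\arctan\tau$, $\theta_p=\pi p/(2M)$ and $a=2M\theta/\pi$. The first two claims follow from $\cot\frac\pi{4M}\le\frac{4M}\pi$, from $\tan'\ge1$, and from $|a-p_0|\le\frac12$.

Within distance $\cos\theta$ of $\theta$, the cosine is at most $2\cos\theta$. So if $|\theta_p-\theta|\ge\cos\theta$, then $|\tau-\tau_p|^{-1}\le4\cos\theta$. For the other indices $p\ne p_0$,

$$\frac1{\tau-\tau_p}=\cos^2\theta\cot(\theta-\theta_p)+\sin\theta\cos\theta=\frac{2M\cos^2\theta}{\pi(a-p)}+O(\cos\theta).$$

Since $\cos\theta\le\frac\pi2-|\theta|$, these indices are all the half-integers, other than $p_0$, in an interval centered at $a$. Apart from at most one index, they are symmetric about $p_0$. Now $(a-p)^{-1}=(p_0-p)^{-1}+O(|p-p_0|^{-2})$, and the partial sums of $\sum\sin(lx)/l$ are uniformly bounded. The whole sum is therefore $O(M\cos\theta)$. ∎

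Fix $A=10^4$. Partition $\Omega$ into the blocks

$$\Omega_j=\{\pm\pi(Aj^2+p):p\in\mathbb Z+\tfrac12,\ |p|<Aj\},\qquad j\ge1.$$

The block $\Omega_j$ has $4Aj$ elements, and they satisfy $\pi Aj(j-1)<|\omega|<\pi Aj(j+1)$. Consider a sequence with

$$t_1\le A^{-2},\qquad t_j\ge(Aj)^{-3j},\qquad t_{j+1}\le t_j/16\qquad(j\ge1), \tag{4.1}$$

and define

$$w_\omega=t_j\Big(1+\frac1{4Aj}\tan\frac{\pi p}{2Aj}\Big),\qquad\omega=\pm\pi(Aj^2+p)\in\Omega_j. \tag{4.2}$$

Then $t_j/2\le w_\omega\le3t_j/2$ on $\Omega_j$, and $\sum_\omega w_\omega<1/2$.

PROPOSITION 2. *There are an absolute constant $C_*$ and numbers $m_0(R)$ with the following property. Let $m\ge m_0(R)$ and $\nu\in\mathcal M_R$. Suppose that (4.1) holds, that $t_m=s_m(\nu,R)$, and that a spectral measure $\mu$ satisfies*

$$d\Big(\mu,\ \nu+\sum_{|\omega|>R}w_\omega\delta_\omega\Big)\le m^{-3m}. \tag{4.3}$$

*If $L_\mu\phi=z\phi$, $\|\phi\|_2=1$ and*

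$$4\max(s_{m+1},t_{m+1})\le z\le\tfrac14\min(s_{m-1},t_{m-1}), \tag{4.4}$$

*then $\|\phi\|_\infty\le C_*$.*

*Proof.* Throughout, $m$ is large in terms of $R$ alone. By (3.2) and (4.4),

$$C_R^{-m}m^{-2m}\le z\le C_R^mm^{-2m}.$$

Put $\varepsilon=m^{-m/2}$, $c_\omega=\hat\phi(\omega)$ and $f_0=z^{-1}L_\nu\phi$. The eigenvalue equation and (4.3) give

$$\phi=f_0+\sum_{|\omega|>R}\frac{w_\omega}zc_\omega e_\omega+v,\quad\|v\|_\infty\le\varepsilon,\qquad\int|\hat\phi|^2d\nu+\sum_{|\omega|>R}w_\omega|c_\omega|^2\le2z. \tag{4.5}$$

*Step 1: band-limited functions.* Call $f=L_\nu y$ *admissible* if $\langle L_\nu y,y\rangle\le2/z$ and $\|Sf\|_2\le2$. By (4.5), $f_0$ is admissible.

For admissible $f$ we have $\int|\hat y|\,d\nu\le3z^{-1/2}$. So the $r$th derivatives of the entire functions $f$ and $Sf$ are bounded on $\mathbb R$ by $3z^{-1/2}R^r$. Let $q$ be the Taylor polynomial of $Sf$ at $0$ of degree $2m$. Using $1/l!\le e^mm^{-l}$, we get on $J$, for every $r\ge0$,

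$$|(Sf-q)^{(r)}|\le3z^{-1/2}\sum_{l>2m,\ l\ge r}\frac{R^l}{(l-r)!}\le3z^{-1/2}e^mm^r\sum_{l>2m}(R/m)^l\le\varepsilon m^r.$$

Write $B(h)=1+\|h\|_{C(J)}$. A polynomial of degree at most $2m$ has uniform norm on $J$ at most $2m+1$ times its $L^2$ norm, as its Legendre expansion shows. Together with Markov's inequality this gives, for $h=Sf-aP_m$ with any $a\in\mathbb C$,

$$B(h)\le2+3m\|h\|_2,\qquad\|h^{(r)}\|_{C(J)}\le(4m^2)^rB(h). \tag{4.6}$$

In particular $B(Sf)\le7m$. For such $h$ and real $\xi$ with $|\xi|\ge8m^2$, define

$$U_h(\xi)=\frac12\sum_{r\ge0}\frac{h^{(r)}(1)-h^{(r)}(-1)}{(i\xi)^{r+1}}.$$

By (4.6),

$$|U_h(\xi)|\le\frac{2B(h)}{|\xi|},\qquad|U_h'(\xi)|\le\frac{4B(h)}{\xi^2},\qquad\Big|U_h(\xi)-\frac{h(1)-h(-1)}{2i\xi}\Big|\le\frac{8m^2B(h)}{\xi^2}. \tag{4.7}$$

Since $e^{\pm2i\omega}=-1$, integration by parts on $I$ gives, for every $\rho\in\mathbb N$,

$$\hat f(\omega)=\frac12\sum_{r<\rho}\frac{(Sf)^{(r)}(1)-(Sf)^{(r)}(-1)}{(i\omega)^{r+1}}+\frac{\widehat{f^{(\rho)}}(\omega)}{(i\omega)^\rho}. \tag{4.8}$$

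Thus $\hat f(\omega)=U_{Sf}(\omega)$ for $|\omega|\ge8m^2$. Put $g=Sf_0$. Then (4.5) implies

$$(1-w_\omega/z)c_\omega=U_g(\omega)+\hat v(\omega),\qquad|\omega|\ge8m^2. \tag{4.9}$$

*Step 2: low frequencies.* We claim that, for every admissible $f$,

$$\sum_{|\omega|<8m^2}|c_\omega|\le1,\qquad\sum_{R<|\omega|<8m^2}|c_\omega\hat f(\omega)|\le m^{-2}. \tag{4.10}$$

Let $\omega\in\Omega_j$ with $R<|\omega|<8m^2$. Then $j\le m/50$. By (4.1) and (4.5),

$$|c_\omega|\le2\sqrt z\,(Aj)^{3j/2}\le m^{-0.9m}.$$

Use (4.8) with $\rho=\lceil m/4\rceil$. The finite sum is at most $m^{0.6m}$ by (4.6), so

$$|c_\omega\hat f(\omega)|\le m^{-0.3m}+6(Aj)^{3j/2}(R/|\omega|)^{m/4}.$$

If $j\ge2$ and $|\omega|\ge R^2$, then $Aj\le|\omega|$, and the last term is at most $6|\omega|^{0.03m-m/8}$. The remaining $\omega$ form a finite set depending only on $R$, and for them the last term also decays exponentially in $m$. There are only $O(m^2)$ terms in all.

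It remains to treat $|\omega|<R$. The transforms of unit vectors in $L^2(I)$ form a normal family of entire functions. By the identity theorem, smallness in $L^2[-1,1]$ therefore implies uniform smallness on $[-R,R]$. Since $\int_{-1}^1|\hat\phi|^2d\xi\le2z$, we have $\sum_{|\omega|<R}|c_\omega|\le1/2$ for large $m$. This proves (4.10).

*Step 3: the blocks other than $\Omega_m$.* Let $\Omega^-$ consist of the frequencies with $|\omega|\ge8m^2$ in blocks $j<m$. Let $\Omega^+=\bigcup_{j>m}\Omega_j$.

On $\Omega^-\cap\Omega_j$ we have $|1-w_\omega/z|\ge16^{m-1-j}$. On $\Omega_j$ with $j>m$ we have $w_\omega/z\le\frac38\,16^{m+1-j}$. From (4.7), (4.9) and $B(g)\le7m$, it follows that

$$\sum_{\Omega^-}|c_\omega|\le C,\qquad|c_\omega|\le\frac{4B(g)}{|\omega|}+2|\hat v(\omega)|\ \text{ on }\Omega^+,\qquad\sum_{\Omega^+}\frac{w_\omega}z|c_\omega|\le C. \tag{4.11}$$

Comparison with an integral gives $\sum_{\Omega^+}\omega^{-2}\le1/(4Am^2)$. We measure the block $\Omega_m$ by

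$$G=\max_\pm\ \sup_{x\in\mathbb R}\Big|\sum_{\omega\in\Omega_m,\ \pm\omega>0}c_\omega e^{i\omega x}\Big|.$$

Expand $\phi-v$ by (3.1). The first term is $S^*g$. The coefficients are $U_g(\omega)+w_\omega c_\omega/z$ on $\Omega^+$, and $c_\omega-\hat v(\omega)$ at the other $O(m^2)$ frequencies. The symmetric partial sums of $\sum_{\Omega^+}e_\omega/\omega$ are uniformly bounded, by the sine series bound used in Lemma 4.1. By the last estimate in (4.7), the symmetric partial sums of $\sum_{\Omega^+}U_g(\omega)e_\omega$ are then bounded by $CB(g)$. With (4.10) and (4.11), we conclude that

$$\|\phi\|_\infty\le C(B(g)+G). \tag{4.12}$$

We also have, for every admissible $f$,

$$\Big|\sum_{|\omega|>R}c_\omega\overline{\hat f(\omega)}\Big|\le\frac{B(Sf)}{m^2}\Big(\frac{2B(g)}A+C(1+G)\Big). \tag{4.13}$$

Indeed, the low frequencies and $\Omega^-$ are covered by (4.10), (4.11) and (4.7). On $\Omega^+$, the main contribution is at most

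$$8B(g)B(Sf)\sum_{\Omega^+}\omega^{-2}\le\frac{2B(g)B(Sf)}{Am^2},$$

and the contribution of $\hat v$ is at most $\varepsilon B(Sf)$ by the Cauchy–Schwarz and Bessel inequalities. On each half of $\Omega_m$, (4.7) shows that $\hat f$ is within $CB(Sf)/m^3$ of a constant of modulus at most $CB(Sf)/m^2$. Since $\sum_{\Omega_m}|c_\omega|\le\sqrt{4Am}$, this block contributes at most $C(1+G)B(Sf)/m^2$.

*Step 4: the component in $Y$.* For $y\in Y$, (4.5) gives

$$\langle\phi,(z-T)y\rangle=\sum_{|\omega|>R}c_\omega\overline{\widehat{L_\nu y}(\omega)}+z\langle v,y\rangle.$$

Note that $SL_\nu y=STy$. If $L_\nu y$ is admissible and $z\|y\|_2\le2$, then (4.13) yields

$$|\langle\phi,(z-T)y\rangle|\le\frac{B(STy)}{m^2}\,\Theta,\qquad\Theta:=\frac{2B(g)}A+C(1+G). \tag{4.14}$$

Put

$$b=\langle\phi,\varphi_m\rangle,\qquad\beta=\sqrt{2m+1}\,|b|,\qquad h=g-bP_m.$$

First take $y=(z-T)^{-1}u$, where $u\in Y$ is a unit vector orthogonal to $\varphi_m$ and the inverse is taken on that complement. By (4.4), the eigenvalues of $T$ there lie outside $(z/4,4z)$. So $z\|y\|_2\le4/3$, $\|Ty\|_2\le4/3$ and $\langle Ty,y\rangle\le1/z$. Hence (4.14) applies and gives $\|P_Y\phi-b\varphi_m\|_2\le7\Theta/m$.

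Since $g=SP_Y\phi-Sv$, Lemma 3.1 implies $\|h\|_2\le(7\Theta+C_R|b|)/m+\varepsilon$. By (4.6), for large $m$,

$$B(h)\le3+21\Theta+3C_R|b|\le3+21\Theta+\beta/A.$$

Now $B(g)\le\beta+B(h)$ and $43/(A-42)<1/200$. Therefore

$$B(h)\le\frac\beta{200}+C(1+G),\qquad B(g)\le2\beta+C(1+G). \tag{4.15}$$

Next take $y=\varphi_m/\max(z,s_m)$, to which (4.14) also applies. Here $STy=aS\varphi_m$ with $0<a\le1$. Lemma 3.1 and (4.6), applied to $STy-aP_m$, give $B(STy)\le\sqrt{2m+1}+C_R\le2\sqrt m$. Thus

$$\frac{|z-s_m|}{\max(z,s_m)}\,\beta\le\frac{4\Theta}m.$$

Put $M=Am$ and define $\tau$ by $z=t_m(1+\tau/(4M))$. Because $t_m=s_m$, the fraction on the left is at least $|\tau|/(4M+|\tau|)$. Hence, for $\tau\neq0$,

$$\beta\le C\Big(\frac1{|\tau|}+\frac1m\Big)(B(g)+G). \tag{4.16}$$

*Step 5: the block $\Omega_m$.* Take $p_0$ from Lemma 4.1 and put $\omega_*=\pi(Am^2+p_0)$. We claim that

$$G\le C+\frac{Cm^2}{1+|\tau|}\max_\pm|U_g(\pm\omega_*)|. \tag{4.17}$$

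If $z>3t_m$, then $|1-w_\omega/z|\ge1/2$ on $\Omega_m$. So $|c_\omega|\le C/m$ there by (4.9), and $G\le C$.

Suppose that $z\le3t_m$. For $\omega=\pm\pi(Am^2+p)$ with $p\ne p_0$, (4.9) reads

$$c_\omega=\frac{4Mz}{t_m}\cdot\frac{U_g(\omega)+\hat v(\omega)}{\tau-\tau_p}.$$

By (4.7) and $B(g)\le7m$, the numerator $U_g(\omega)+\hat v(\omega)$ differs from $U_g(\pm\omega_*)$ by at most $C|p-p_0|/m^3$. By Lemma 4.1, replacing it by $U_g(\pm\omega_*)$ changes each coefficient by at most $C/m$. The sum estimate of that lemma, together with $|c_{\pm\omega_*}|\le1$, now proves (4.17).

We finish by distinguishing two cases, according to an absolute constant $H$ chosen in the first.

Suppose that $|\tau|\ge H$, and let $m\ge H$. By (4.7) and (4.17), $G\le C+CB(g)/H$. With (4.15) and (4.16), this gives

$$B(g)+G\le C+\frac CH(B(g)+G),$$

where $C$ does not depend on $H$. Fix $H=2C$. Then $B(g)+G$ is bounded by an absolute constant.

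Suppose now that $|\tau|<H$. The mean value theorem gives $|\tau-\tau_{p_0}|\le C/m$, and hence $|1-w_{\omega_*}/z|\le C/m^2$. By (4.9),

$$|U_g(\pm\omega_*)|\le C/m^2. \tag{4.18}$$

So $G\le C$ by (4.17). To bound $\beta$, we use $bU_{P_m}=U_g-U_h$. We have $Am^2\le\omega_*\le Cm^2$, and

$$P_m(1)=\sqrt{2m+1},\qquad P_m'(1)=\tfrac12m(m+1)\sqrt{2m+1},\qquad\|P_m^{(r)}\|_{C(J)}\le m^{2r}\sqrt{2m+1}.$$

If $m$ is odd, the term $r=0$ dominates the series for $U_{P_m}$. Together with (4.7) this gives

$$|U_{P_m}(\omega_*)|\ge\frac{\sqrt{2m+1}}{2\omega_*},\qquad|U_h(\omega_*)|\le\frac{2B(h)}{\omega_*}.$$

If $m$ is even, the term $r=1$ dominates. We then add the values at $\pm\omega_*$, which cancels the term $r=0$ of $U_h$:

$$|U_{P_m}(\omega_*)+U_{P_m}(-\omega_*)|\ge\frac{m^2\sqrt{2m+1}}{2\omega_*^2},\qquad|U_h(\omega_*)+U_h(-\omega_*)|\le\frac{16m^2B(h)}{\omega_*^2}.$$

For either parity, (4.18) and (4.15) yield

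$$\beta\le C+32B(h)\le C+\tfrac{32}{200}\beta.$$

Thus $\beta\le C$, and $B(g)\le C$ by (4.15).

In both cases the conclusion follows from (4.12). ∎

## 5. A SMOOTH KERNEL WITH BOUNDED EIGENFUNCTIONS

We now spread out the point masses, one symmetric pair at a time. On an initial range of eigenvalues, a narrow peak is treated as a point mass by means of (4.3). On all later ranges it is included in the band-limited measure $\nu$. This is why the preceding estimates had to be uniform in $\nu$, with $C_*$ independent of $R$.

EXAMPLE 1. *There is a finite measure $\mu$ on $\mathbb R$, with an even, positive, $C^\infty$ density, such that all normalized eigenfunctions of $L_\mu$ on $I$ are bounded by one constant, and $\mu\{|\xi|>r\}\le e^{-c\sqrt r\ln r}$ for some $c>0$ and all large $r$.*

*Proof.* By Lemma 3.1, we may enlarge $m_0(R)$ to an integer at least $A^2$ such that

$$m^{-3m}\le s_m\le m^{-m},\qquad s_{m+1}\le s_m/16\qquad(m\ge m_0(R),\ \nu\in\mathcal M_R). \tag{5.1}$$

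Put $R_l=\pi l$ and $\omega_l=\pi(l+\frac12)$ for $l\ge1$. We construct measures $\nu_l\in\mathcal M_{R_l}$, increasing integers $m_l>l$, and a sequence $t_j$ satisfying (4.1). Write $s_m^{(l)}=s_m(\nu_l,R_l)$.

Choose $\nu_1\in\mathcal M_{R_1}$ with a $C^\infty$ density and mass at most $5/2$. Put $m_1=m_0(R_1)$, and $t_j=A^{-2j}$ for $j<m_1$.

Suppose that $\nu_l$, $m_l$ and the $t_j$ with $j<m_l$ have been chosen. The frequency $\omega_l$ lies in a block of index at most $l$, so $w_{\omega_l}$ is already defined by (4.2). Let

$$\nu'=\nu_l+w_{\omega_l}(\delta_{\omega_l}+\delta_{-\omega_l}),\qquad s_m'=s_m(\nu',R_{l+1}).$$

The total mass added to $\nu_1$ stays below $1/2$, so $\nu'\in\mathcal M_{R_{l+1}}$.

An element of the space $Y$ for $R_{l+1}$ is an orthogonal sum $y+u$, where $y$ lies in the space for $R_l$ and $u\in\operatorname{span}\{e_{\omega_l},e_{-\omega_l}\}$. The quadratic form of $\nu'$ at this element is

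$$\int|\hat y+\hat u|^2d\nu_l+w_{\omega_l}\|u\|_2^2.$$

This is comparable to $\int|\hat y|^2d\nu_l+\|u\|_2^2$, with constants depending on $l$. The latter form has two additional eigenvalues equal to $1$, and our numbering for $R_{l+1}$ starts two places earlier. By the min-max principle, $s_m'/s_m^{(l)}$ is bounded away from $0$ and $\infty$ as $m\to\infty$.

By (3.2), we can therefore choose $m_{l+1}>\max(m_l,m_0(R_{l+1}))$ such that, at $m=m_{l+1}$,

$$16\big(\max(s_m^{(l)},s_m')+m^{-3m}\big)\le\min(s_{m-1}^{(l)},s_{m-1}')-m^{-3m}.$$

Set

$$t_m=s_m^{(l)},\qquad m_l\le m<m_{l+1}.$$

Choose an even $C^\infty$ function $\vartheta_l$ with integral $2$, positive on $(-R_{l+1},R_{l+1})$ and zero elsewhere. Concentrate it near $\pm\omega_l$ so that

$$\|\vartheta_l\|_{C^l[-R_l,R_l]}\le1,\qquad d(\vartheta_l\,d\xi,\ \delta_{\omega_l}+\delta_{-\omega_l})\le m_{l+1}^{-3m_{l+1}}. \tag{5.2}$$

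Put $\nu_{l+1}=\nu_l+w_{\omega_l}\vartheta_l\,d\xi$. Each $s_m^{(l+1)}$ differs from $s_m'$ by at most $m_{l+1}^{-3m_{l+1}}$. Hence

$$16\max(s_m^{(l)},s_m^{(l+1)})\le\min(s_{m-1}^{(l)},s_{m-1}^{(l+1)})\qquad\text{at }m=m_{l+1}. \tag{5.3}$$

Condition (4.1) holds within each stage by (5.1), between stages by (5.3), and at the start because $m_1^{-m_1}\le A^{-2m_1}$. This completes the induction.

Define

$$\mu=\nu_1+\sum_{l\ge1}w_{\omega_l}\vartheta_l\,d\xi.$$

Its density is even, positive and integrable. It is $C^\infty$ by the first condition in (5.2). By the second condition, (4.3) holds with $\nu=\nu_l$ and $R=R_l$ whenever $m_l\le m<m_{l+1}$.

For $m>m_1$ define

$$z_m=\begin{cases}4s_m^{(l)},&\text{if }m_l<m<m_{l+1},\\[2pt]4\max(s_m^{(l)},s_m^{(l+1)}),&\text{if }m=m_{l+1}.\end{cases}$$

These numbers decrease to $0$. If $m>m_1$ and $m_l\le m<m_{l+1}$, then (5.1) and (5.3) show that every $z\in[z_{m+1},z_m]$ satisfies (4.4) for $\nu_l$. So Proposition 2 bounds by $C_*$ every normalized eigenfunction with eigenvalue in $(0,z_{m_1+1}]$. Those with larger eigenvalues are bounded by $k_\mu(0)/z_{m_1+1}$. Zero is not an eigenvalue.

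Finally, for large $j$, the supports of the $\vartheta_l$ and (5.1) give

$$\mu\{|\xi|>\pi Aj(j+1)\}\le\sum_{m>j}6Am\,t_m\le j^{-j/2}.$$

This is the required tail estimate. ∎

*Proof of Theorem 1*(b). With $\mu$ from Example 1, put $k(x)=\prod_{l=1}^nk_\mu(4x_l)$. The map $x\mapsto4x-2$ carries Lebesgue measure on $[0,1]$ to the normalized measure on $I$. So products of rescaled real eigenfunctions of $L_\mu$ form a uniformly bounded orthonormal eigenbasis of $L_K$.

The spectral density is positive, integrable and $C^\infty$, and its tail is at most $e^{-c\sqrt r\ln r}$ with a new $c>0$. Lemma 2.1 now gives, for large $N$ and another $c>0$,

$$\sum_{j>N}\lambda_j\le e^{-cN^{1/(2n)}\ln N}.$$

This proves the eigenvalue bound.

An element of the unit ball has the form $\sum a_j\sqrt{\lambda_j}\phi_j$ with $\sum a_j^2\le1$. The part with $j>N$ has uniform norm at most $C_K(\sum_{j>N}\lambda_j)^{1/2}$. This is at most $\eta/2$ for some $N=O\big((\ln\frac1\eta/\ln\ln\frac1\eta)^{2n}\big)$. The part with $j\le N$ lies in the ball of radius $\sqrt{k(0)}$ of an $N$-dimensional subspace of $C(X)$. Therefore

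$$\mathcal N(\eta)\le\big(1+4\sqrt{k(0)}/\eta\big)^N,$$

which is the covering number bound. ∎

*Proof of Proposition 1.* The even moments of the spectral measure are, up to sign, derivatives of $k$ at $0$, and its absolute moments bound all derivatives. Hence $k\in G^s$ if and only if $\mu\{|\xi|>r\}\le Ce^{-cr^{1/s}}$ for some $c,C>0$. The first assertion now follows from Theorem 1.

For the second, Lemma 2.1 gives $\lambda_{N+1}\le\exp(-cN^{1/(ns)})$ for large $N$. Take $m=\lfloor c'N^{1/(ns)}/\ln N\rfloor$, with $c'>0$ so small that $\lambda_{N+1}<m^{-3nm}$. By Theorem 2,

$$N\max_{j\le N}\|\phi_j\|_\infty^2>m^{2n}/16,$$

and the stated bound follows. ∎
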